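# A Short Proof of the Nondegeneracy Theorem for Penalized Correlation Matrix Problems

Claude

*Autonomous unpublished manuscript*

## Summary

Chen [5] solves a penalized nearest correlation matrix problem through a sequence of strongly convex inner problems. The main theorem of that thesis states that three conditions are equivalent at a KKT point of an inner problem: primal constraint nondegeneracy, positive definiteness of every generalized Hessian of the dual function, and positive definiteness of one computable generalized Hessian.

We give a short proof of this theorem with no additional assumption. The proof applies the product rule to the identity $\Pi(Y)(\Pi(Y)-Y)=0$, where $\Pi$ is the projection onto the positive semidefinite cone. It needs neither the differential calculus of matrix functions nor the structure theorem for the generalized Jacobian of $\Pi$.

The same identity yields the strong semismoothness estimate for $\Pi$. With it we also recover the quadratic convergence of the semismooth Newton-CG method, assuming nondegeneracy, an Armijo constant below $1/2$, and uniform bounds on the safeguard matrices and their inverses.

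# Chapter 1. Introduction

The nearest correlation matrix problem, studied by Higham [10], asks for a positive semidefinite matrix with unit diagonal that is closest to a given symmetric matrix $G$. Prescribing values or bounds for some off-diagonal entries can make this problem infeasible. Chen [5] therefore moved these constraints into the objective:

$$
\begin{array}{ll}
\min & \displaystyle \frac12\|H\circ(X-G)\|^2+\rho\Big(\sum_{\mathcal B_e}|X_{ij}-e_{ij}|+\sum_{\mathcal B_l}(l_{ij}-X_{ij})^++\sum_{\mathcal B_u}(X_{ij}-u_{ij})^+\Big)\\[2mm]
\text{s.t.} & X_{ii}=1,\quad i=1,\dots,n,\\
& X\in\mathcal S^n_+ .
\end{array}
\tag{1.1}
$$

Here $\mathcal S^n_+$ is the positive semidefinite cone in the space $\mathcal S^n$ of symmetric matrices, $H$ is a weight matrix, "$\circ$" is the entrywise product, $\rho>0$ and $t^+=\max(t,0)$. The sets $\mathcal B_e,\mathcal B_l,\mathcal B_u$ consist of pairs $(i,j)$ with $i<j$.

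A majorization method reduces (1.1) to a sequence of inner problems, whose duals are solved by a semismooth Newton-CG method. The analysis of this method rests on [5, Theorem 4.3.2], which identifies constraint nondegeneracy with positive definiteness of the generalized Hessians. This is the theorem we reprove.

In 2006, Qi and Sun [15] proved positive definiteness for the problem without prescribed constraints. Bai, Chu and Sun [3] isolated the required property of the projection $\Pi$ onto $\mathcal S^n_+$ and called it Jacobian amicability. Zhao, Sun and Toh [18] proved an equivalence of the same form for augmented Lagrangian subproblems. The proof in [5] follows this line and quotes Jacobian amicability from [3].

These arguments rely on a block description of the generalized Jacobian $\partial\Pi$ at singular matrices, see Pang, Sun and Sun [14] and Malick and Sendov [12]. That description is obtained by passing to limits in a derivative formula along sequences of eigenbases. It remains the standard tool in recent work such as [9, 11]. Cui, Hoheisel, Nghia and Sun [7] obtained related stability results for general regularizers through the theory of strong regularity.

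We show that the block description can be dispensed with. If $X=\Pi(Y)$, then every $W\in\partial\Pi(Y)$ satisfies

$$X\,W[B]+W[B]\,(X-Y)=XB,\qquad B\in\mathcal S^n.$$

This equation contains no eigenvectors and is affine in $W$, so it passes directly from ordinary derivatives to generalized ones. It shows that $W[B]=0$ implies $XB=0$, which is the content of Jacobian amicability. It also gives the other properties of $\partial\Pi$ that we need, so none of them is quoted. The theorem then reduces to a comparison of kernels.

The idea of differentiating a matrix identity is classical. Linearized complementarity underlies primal-dual interior point methods, see Alizadeh, Haeberly and Overton [2]. Lyapunov equations for derivatives of matrix square roots and absolute values appear in Chen and Tseng [4], Sun and Sun [17], and [14]. Our contribution is to use the linearized equation for all generalized Jacobians, including those at singular matrices, in place of their explicit description.

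Throughout, $\langle A,B\rangle=\operatorname{Tr}(AB)$ on $\mathcal S^n$, and $\|\cdot\|$ is the Frobenius or Euclidean norm. We write $W[B]$ for the value of a linear operator $W$ at a matrix $B$. The tangent and normal cones of a closed convex set $K$ are $\mathcal T_K(x)$ and $\mathcal N_K(x)$. The lineality space of a convex cone $T$ is $\operatorname{lin}T=T\cap(-T)$.

## 1.1 Outline of the paper

Chapter 2 derives the required properties of $\Pi$. Section 3.1 sets up the inner problem, and Section 3.2 proves the main theorem. Section 3.3, which is not needed for that proof, deduces quadratic convergence. Chapter 4 concludes.

# Chapter 2. Preliminaries

This chapter recalls Clarke's generalized Jacobian and applies its definition to the projection.

## 2.1 Generalized Jacobian

Let $\Phi$ be a Lipschitz map between Euclidean spaces. Its generalized Jacobian $\partial\Phi(x)$ is the convex hull of all limits of $\Phi'(x^k)$, where $x^k\to x$ through points of differentiability. We use the following general facts from [6, Propositions 2.6.2 and 2.6.5].

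**Proposition 2.1.1.**

a) The sets $\partial\Phi(x)$ are nonempty, convex, compact and uniformly bounded, and $\partial\Phi$ has a closed graph.

b) If $t\mapsto\Phi(x+th)$ is differentiable at $0$, its derivative belongs to $\partial\Phi(x)h$.

Part b) is the limiting form of Clarke's mean value theorem. It is used only in Section 3.3.

## 2.2 The metric projection operator

Let $Y=P\operatorname{Diag}(\lambda)P^T$ with $P$ orthogonal. The projection $\Pi$ onto $\mathcal S^n_+$ is nonexpansive, and

$$X:=\Pi(Y)=P\operatorname{Diag}(\lambda^+)P^T,\qquad S:=X-Y=\Pi(-Y),\qquad XS=0.$$

For $B\in\mathcal S^n$, write $\widetilde B=P^TBP$ and define

$$U_Y[B]:=P(\Omega\circ\widetilde B)P^T,\qquad \Omega_{ij}:=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|}\in[0,1],\tag{2.1}$$

with $0/0:=0$. This is the operator in [5, (2.4)–(2.5)].

**Lemma 2.2.1.** For every $W\in\partial\Pi(Y)$ and $B\in\mathcal S^n$,

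$$X\,W[B]+W[B]\,S=XB.\tag{2.2}$$

*Proof.* At a point of differentiability, the product rule applied to $\Pi(Y)(\Pi(Y)-Y)=0$ gives (2.2) for $W=\Pi'(Y)$. The equation is continuous in $(Y,W)$ and affine in $W$. It is therefore preserved by the limits and convex combinations that define $\partial\Pi(Y)$. □

The next two facts are known, see [13, 14]. Both follow quickly from (2.2).

**Proposition 2.2.1.** Every $W\in\partial\Pi(Y)$ is self-adjoint and positive semidefinite. Moreover, $U_Y\in\partial\Pi(Y)$.

*Proof.* Add (2.2) to its transpose and pass to the basis $P$. This gives

$$(|\lambda_i|+|\lambda_j|)\,\widetilde{W[B]}_{ij}=(\lambda_i^++\lambda_j^+)\,\widetilde B_{ij}.$$

Hence $\partial\Pi(Y)=\{U_Y\}$ when $Y$ is nonsingular. If $Yv=0$ with $v\ne0$, then $\Pi(Y+tvv^T)=X+t^+vv^T$, so $\Pi$ is not differentiable at $Y$. Thus

$$\Pi'(Y)=U_Y\quad\text{whenever }\Pi'(Y)\text{ exists.}\tag{2.3}$$

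Each $U_Y$ is self-adjoint and positive semidefinite, because $\langle A,U_Y[B]\rangle=\sum_{i,j}\Omega_{ij}\widetilde A_{ij}\widetilde B_{ij}$. Limits and convex combinations inherit both properties.

Finally, $Y-tI$ is nonsingular for small $t>0$, and $U_{Y-tI}\to U_Y$ as $t\downarrow0$. Indeed, $P$ stays fixed, the entries of $\Omega$ with $\lambda_i=\lambda_j=0$ stay zero, and the other entries are continuous in $t$. Since $\partial\Pi$ has a closed graph, $U_Y\in\partial\Pi(Y)$. □

# Chapter 3. A Semismooth Newton-CG Method

This chapter states the inner problem, proves the main theorem and applies it to the Newton iteration.

## 3.1 The inner problem

Let $m=n+|\mathcal B_e|+|\mathcal B_l|+|\mathcal B_u|$. Define $\mathcal A:\mathcal S^n\to\Re^m$ and $b\in\Re^m$ by

$$
\mathcal AX=\begin{bmatrix}\operatorname{diag}(X)\\ (X_{ij})_{\mathcal B_e}\\ -(X_{ij})_{\mathcal B_l}\\ (X_{ij})_{\mathcal B_u}\end{bmatrix},\qquad
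b=\begin{bmatrix}\mathbf 1\\ (e_{ij})_{\mathcal B_e}\\ -(l_{ij})_{\mathcal B_l}\\ (u_{ij})_{\mathcal B_u}\end{bmatrix}.
$$

Let $J_1,\dots,J_4$ index the four blocks, and let $\mathcal Y=\{y\in\Re^m:y_{J_1}=0\}$. Put $\varphi_i(s)=|s|$ for $i\in J_2$ and $\varphi_i(s)=s^+$ for $i\in J_3\cup J_4$. Up to an additive constant, the inner problem of [5] is

$$
\begin{array}{ll}
\min & \displaystyle g(X,y):=\frac\alpha2\|X-\widehat G\|^2+\rho\sum_{i>n}\Big(\varphi_i(y_i)+\frac\beta2(y_i-\hat y_i)^2\Big)\\[2mm]
\text{s.t.} & \mathcal AX=b+y,\quad X\in\mathcal S^n_+,\quad y\in\mathcal Y,
\end{array}
\tag{3.1}
$$

where $\alpha,\beta>0$. The data $\widehat G\in\mathcal S^n$ and $\hat y\in\mathcal Y$ come from the outer iteration and may be arbitrary here.

The dual problem is to minimize the convex function

$$E(z):=\max_{X\in\mathcal S^n_+,\ y\in\mathcal Y}\big\{\langle z,\mathcal AX-y-b\rangle-g(X,y)\big\},\qquad z\in\Re^m.\tag{3.2}$$

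Let $I_i$ be $\Re$ for $i\in J_1$, $[-1/\beta,1/\beta]$ for $i\in J_2$, and $[0,1/\beta]$ for $i\in J_3\cup J_4$. Put $p_i(s)=s-\Pi_{I_i}(s)$, where $\Pi_{I_i}$ is the projection onto $I_i$, and set

$$Y(z)=\widehat G+\frac1\alpha\mathcal A^*z,\qquad s(z)=\hat y-\frac z{\rho\beta}.$$

Completing squares shows that the unique maximizer in (3.2) is $X(z)=\Pi(Y(z))$, $y_i(z)=p_i(s_i(z))$. Hence $E$ has the Lipschitz gradient

$$F(z):=\nabla E(z)=\mathcal AX(z)-y(z)-b.$$

The set of generalized Hessians used in [5] is

$$\hat\partial^2E(z)=\Big\{\frac1\alpha\mathcal AW\mathcal A^*+\frac1{\rho\beta}\operatorname{Diag}(c)\ :\ W\in\partial\Pi(Y(z)),\ c_i\in\partial p_i(s_i(z))\Big\}.\tag{3.3}$$

The function $p_i$ vanishes exactly on $I_i$ and has slope one outside it. Consequently,

$$0\le c_i\le1,\qquad c_i=1\ \text{ if }y_i(z)\ne0,\tag{3.4}$$

and the choice $c_i=0$ is allowed whenever $y_i(z)=0$.

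The computable element $V_z$ is defined by taking $W=U_{Y(z)}$, and $c_i=0$ whenever $y_i(z)=0$. By Proposition 2.2.1, $V_z\in\hat\partial^2E(z)$.

These definitions correct a few misprints in [5]. The count $m$ includes the diagonal constraints, and all proximal terms in its (4.2) are squared. In its (4.18) the matrix is decomposed before projection, and its interval tests (4.21)–(4.22) carry no absolute values.

## 3.2 Constraint nondegeneracy and positive definiteness

As in [5, (4.23)], replace the three penalty sums in (3.1) by variables $t_2,t_3,t_4$ subject to

$$(y_{J_j},t_j)\in K_j:=\Big\{(u,t):t\ge\sum_{i\in J_j}\varphi_i(u_i)\Big\},\qquad j=2,3,4.$$

Let $(\overline X,\bar y,\bar t,\bar z)$ be a KKT point of this reformulation. Thus $\bar z$ minimizes $E$, the pair $(\overline X,\bar y)=(X(\bar z),y(\bar z))$ is the unique solution of (3.1), and $\bar t_j=\sum_{i\in J_j}\varphi_i(\bar y_i)$. Define

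$$\mathcal L=\operatorname{lin}\mathcal T_{\mathcal S^n_+}(\overline X),$$

$$\mathcal M=\big\{h\in\mathcal Y:\ (h_{J_j},\tau_j)\in\operatorname{lin}\mathcal T_{K_j}(\bar y_{J_j},\bar t_j)\text{ for some }\tau_j,\ j=2,3,4\big\}.$$

The primal constraint nondegeneracy condition [5, (4.25)] reads

$$\mathcal A\mathcal L-\mathcal M=\Re^m.\tag{3.5}$$

We first put this condition in dual form. The semidefinite part of the calculation is standard, see [1].

**Lemma 3.2.1.** $(\mathcal A\mathcal L-\mathcal M)^\perp=\{d\in\Re^m:\ \overline X(\mathcal A^*d)=0,\ \bar y\circ d=0\}$.

*Proof.* Tangent and normal cones are polar to each other, so $\mathcal L^\perp$ is the span of $\mathcal N_{\mathcal S^n_+}(\overline X)=\{B\preceq0:\overline XB=0\}$. This span is $\{B\in\mathcal S^n:\overline XB=0\}$, because $B=\Pi(B)-\Pi(-B)$ and both terms have range contained in that of $B$.

Each $\varphi_i$ is linear near every nonzero point. Hence $\mathcal T_{K_j}(\bar y_{J_j},\bar t_j)$ consists of the pairs $(u,\tau)$ with

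$$\tau\ge\ell_j(u)+\sum_{i\in J_j,\ \bar y_i=0}\varphi_i(u_i),$$

where $\ell_j$ is linear. Since $\varphi_i(s)+\varphi_i(-s)\ge|s|$, both $\pm(u,\tau)$ satisfy this inequality exactly when $\tau=\ell_j(u)$ and $u_i=0$ wherever $\bar y_i=0$. So $\mathcal M$ consists of the vectors that vanish wherever $\bar y$ does, and $\mathcal M^\perp=\{d:\bar y\circ d=0\}$.

The lemma follows, since $d\perp\mathcal A\mathcal L-\mathcal M$ means that $\mathcal A^*d\in\mathcal L^\perp$ and $d\in\mathcal M^\perp$. □

We can now prove the main theorem.

**Theorem 3.2.1** ([5, Theorem 4.3.2])**.** At any KKT point $(\overline X,\bar y,\bar t,\bar z)$, the following statements are equivalent:

i) The constraint nondegeneracy condition (3.5) holds.

ii) Every $V\in\hat\partial^2E(\bar z)$ is symmetric and positive definite.

iii) The element $V_{\bar z}\in\hat\partial^2E(\bar z)$ is symmetric and positive definite.

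*Proof.* By Proposition 2.2.1 and (3.4), every $V\in\hat\partial^2E(\bar z)$ is symmetric and positive semidefinite. We claim that

$$\ker V\ \subseteq\ (\mathcal A\mathcal L-\mathcal M)^\perp\ \subseteq\ \ker V_{\bar z}.\tag{3.6}$$

The first inclusion gives i) $\Rightarrow$ ii), the second gives iii) $\Rightarrow$ i), and ii) $\Rightarrow$ iii) is immediate. To prove (3.6), let $d\in\Re^m$ and $B=\mathcal A^*d$, and use Lemma 3.2.1.

If $Vd=0$, then

$$\frac1\alpha\langle B,W[B]\rangle+\frac1{\rho\beta}\sum_ic_id_i^2=0.$$

Both terms are nonnegative, so both vanish. As $W$ is self-adjoint and positive semidefinite, $W[B]=0$, and (2.2) gives $\overline XB=0$. By (3.4), also $\bar y\circ d=0$. This proves the first inclusion.

Suppose now that $\overline XB=0$ and $\bar y\circ d=0$. In an eigenbasis of $Y(\bar z)$, the equation $\overline XB+B\overline X=0$ reads $(\lambda_i^++\lambda_j^+)\widetilde B_{ij}=0$. Thus $U_{Y(\bar z)}[B]=0$ by (2.1). The vector $c$ defining $V_{\bar z}$ vanishes wherever $\bar y$ does, so $c\circ d=0$. Hence $V_{\bar z}d=0$. □

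**Remark 3.2.1.** Without prescribed constraints, $\mathcal A^*d=\operatorname{Diag}(d)$, and the diagonal of $\overline X\operatorname{Diag}(d)$ is $d$. So (3.5) always holds in this case, and we recover the positive definiteness result of Qi and Sun [15].

## 3.3 Convergence analysis

The convergence theorem in [5] also uses the strong semismoothness of $\Pi$, which is due to Sun and Sun [17]. The estimate it requires follows from (2.2) as well.

**Proposition 3.3.1.** Let $Y_0\in\mathcal S^n$, and let $\delta$ be the smallest modulus of a nonzero eigenvalue of $Y_0$, with $\delta=1$ if $Y_0=0$. If $\|B\|<\delta/2$ and $W\in\partial\Pi(Y_0+B)$, then

$$\|\Pi(Y_0+B)-\Pi(Y_0)-W[B]\|\le\frac{4n}\delta\|B\|^2.$$

*Proof.* The bound is preserved by limits and convex combinations. By (2.3), we may therefore assume that $W=U_Y$, where $Y=Y_0+B$. Use the notation of Section 2.2 for $Y$, and put

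$$\varepsilon=\|B\|,\qquad X_0=\Pi(Y_0),\qquad\Delta=X-X_0,\qquad R=\Delta-W[B].$$

It suffices to show that $|\widetilde R_{ij}|\le4\varepsilon^2/\delta$ for all $i,j$.

Complementarity at $Y_0$ says that $(X-\Delta)(S-\Delta+B)=0$. Expanding this and using (2.2), we obtain

$$XR+RS=\Delta(\Delta-B).$$

Both $\Delta$ and $\Delta-B=\Pi(-Y)-\Pi(-Y_0)$ have norm at most $\varepsilon$. Adding the transpose gives

$$(|\lambda_i|+|\lambda_j|)\,|\widetilde R_{ij}|\le2\varepsilon^2,$$

which settles the case $|\lambda_i|+|\lambda_j|\ge\delta/2$.

In the remaining case, Weyl's inequality places each of $\lambda_i,\lambda_j$ within $\varepsilon$ of an eigenvalue of $Y_0$. That eigenvalue has modulus less than $\delta$, so it is zero. The columns $P_i,P_j$ of $P$ therefore satisfy $\|Y_0P_i\|,\|Y_0P_j\|\le2\varepsilon$.

Since $U_Y[Y]=X$, we have $R=U_Y[Y_0]-X_0$, and so

$$\widetilde R_{ij}=P_i^T(\Omega_{ij}Y_0-X_0)P_j.$$

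Diagonalizing $Y_0$ and using $0\le\Omega_{ij}\le1$, we can write $\Omega_{ij}Y_0-X_0=Y_0QY_0$ with $Q$ of spectral norm at most $1/\delta$. Hence $|\widetilde R_{ij}|\le4\varepsilon^2/\delta$. □

The method of [5], adapted there from [15], is as follows.

**Algorithm 1 (Semismooth Newton-CG Method).**

**Step 0.** Choose $\eta,\sigma\in(0,1)$, $\mu\in(0,1/2)$ and $z^0\in\Re^m$. Set $k=0$.

**Step 1.** Stop if $F(z^k)=0$. Otherwise choose $V_k\in\hat\partial^2E(z^k)$ and set $\eta_k=\min\{\eta,\|F(z^k)\|\}$. Run CG or preconditioned CG to find $d^k$ with

$$\|F(z^k)+V_kd^k\|\le\eta_k\|F(z^k)\|.\tag{3.7}$$

In exact arithmetic this succeeds whenever $V_k$ is positive definite. If it fails, or if $d^k$ violates

$$\langle F(z^k),d^k\rangle\le-\eta_k\|d^k\|^2,\tag{3.8}$$

take $d^k=-M_k^{-1}F(z^k)$, where $M_k$ is symmetric and positive definite.

**Step 2.** Let $t_k$ be the largest $t\in\{1,\sigma,\sigma^2,\dots\}$ with

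$$E(z^k+td^k)-E(z^k)\le\mu t\langle F(z^k),d^k\rangle.\tag{3.9}$$

Set $z^{k+1}=z^k+t_kd^k$, increase $k$ by one and return to Step 1.

Given Theorem 3.2.1 and Proposition 3.3.1, the convergence argument is the usual one [8, 15, 16]. We include it for completeness.

**Theorem 3.3.1** (cf. [5, Theorem 4.3.3])**.** Suppose that (3.5) holds, that $\mu\in(0,1/2)$, and that $\{\|M_k\|\}$ and $\{\|M_k^{-1}\|\}$ are bounded. Then $E$ has a unique minimizer, and Algorithm 1 either stops there or converges to it quadratically.

*Proof.* Step 1: global convergence. For $\|u\|\le1$, insert $X=I+\operatorname{Diag}(u_{J_1})$ and $y=\mathcal AX-b-u$ in (3.2). These pairs are admissible and bounded, so $E(z)\ge\|z\|-C$ for a constant $C$. Thus $E$ has a minimizer and the iterates are bounded.

Suppose that $\|F(z^k)\|$ stays away from zero along an infinite subsequence. Then there is $\kappa>0$ such that, along this subsequence,

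$$\|d^k\|\ge\kappa,\qquad\langle F(z^k),d^k\rangle\le-\kappa\|d^k\|^2.$$

For CG directions this follows from (3.7), (3.8) and the boundedness of $V_k$. For the other directions it follows from the bounds on $M_k$ and $M_k^{-1}$.

If $L$ is a Lipschitz constant of $F$, every positive $t\le2(1-\mu)\kappa/L$ then satisfies (3.9). So $E$ decreases by a fixed amount infinitely often, which is impossible. Hence $F(z^k)\to0$ unless the algorithm stops, and every accumulation point minimizes $E$.

Step 2: local estimates. Let $\bar z$ be a minimizer, and write $e=z-\bar z$ and $\theta=\langle F(z),e\rangle$. Proposition 3.3.1 and the piecewise linearity of the $p_i$ give

$$F(z)=Ve+O(\|e\|^2),\quad\text{uniformly for }V\in\hat\partial^2E(z).\tag{3.10}$$

By Theorem 3.2.1 and Proposition 2.1.1 a), there is $\gamma>0$ such that $V\succeq\gamma I$ for all these $V$ when $z$ is near $\bar z$. Thus $\theta\ge\gamma\|e\|^2/2$ for small $e$. The minimizer $\bar z$ is therefore isolated, and by convexity it is unique. By Step 1, the algorithm stops at $\bar z$ or $z^k\to\bar z$.

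Let $\psi(t)=\langle F(\bar z+te),e\rangle$. By Proposition 2.1.1 b), applied to $\Pi$ and the $p_i$, for almost every $t$ we have $\psi'(t)=\langle V_te,e\rangle$ with some $V_t\in\hat\partial^2E(\bar z+te)$. Then (3.10) gives $\psi(t)-t\psi'(t)=O(\|e\|^3)$ uniformly for almost every $t\in[0,1]$. Integration by parts yields

$$E(z)-E(\bar z)=\frac\theta2+O(\|e\|^3).\tag{3.11}$$

Step 3: unit steps. Take $z=z^k$ with $k$ large. CG returns a vector $d$ satisfying (3.7), and (3.10) gives $e+d=O(\|e\|^2)$. Consequently,

$$\langle F(z),d\rangle=-\theta+O(\|e\|^3),\qquad\eta_k\|d\|^2=O(\|e\|^3),$$

so $d$ satisfies (3.8). Also $E(z+d)-E(\bar z)=O(\|e\|^4)$, and (3.11) gives

$$E(z+d)-E(z)-\mu\langle F(z),d\rangle=\Big(\mu-\frac12\Big)\theta+O(\|e\|^3).\tag{3.12}$$

The right side is negative for large $k$. Hence $t_k=1$ and $\|z^{k+1}-\bar z\|=O(\|z^k-\bar z\|^2)$. □

**Remark 3.3.1.** Algorithm 2 of [5] lists $\mu\in(0,1)$ and $\sigma\in(0,1/2)$. These ranges appear to be interchanged, since its experiments use $\mu=10^{-4}$ and $\sigma=1/2$. A restriction on $\mu$ is necessary. If $\mu>1/2$, then (3.12) shows that the unit step is eventually rejected, and an infinite sequence of iterates cannot converge superlinearly. We make no claim for $\mu=1/2$. Theorem 3.2.1 does not involve these parameters.

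# Chapter 4. Conclusions

We proved the equivalence of constraint nondegeneracy and positive definiteness for the inner problem (3.1) at every KKT point, with no strict complementarity assumption. The proof consists of the product rule identity (2.2), the dual form of nondegeneracy, and the two kernel inclusions (3.6). The same identity supplies the remainder estimate behind the quadratic convergence in Theorem 3.3.1. Thus this analysis requires no explicit description of the full generalized Jacobian of $\Pi$ at singular matrices.

# Bibliography

[1] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Mathematical Programming, 77 (1997) 111–128.

[2] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton, *Primal-dual interior-point methods for semidefinite programming: convergence rates, stability and numerical results*, SIAM Journal on Optimization, 8 (1998) 746–768.

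[3] Z.J. Bai, D.L. Chu and D.F. Sun, *A dual optimization approach to inverse quadratic eigenvalue problems with partial eigenstructure*, SIAM Journal on Scientific Computing, 29 (2007) 2531–2561.

[4] X. Chen and P. Tseng, *Non-interior continuation methods for solving semidefinite complementarity problems*, Mathematical Programming, 95 (2003) 431–474.

[5] X.Q. Chen, *A Penalty Method for Correlation Matrix Problems with Prescribed Constraints*, M.Sc. thesis, National University of Singapore, 2011.

[6] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[7] Y. Cui, T. Hoheisel, T.T.A. Nghia and D.F. Sun, *Lipschitz stability of least-squares problems regularized by functions with $\mathcal C^2$-cone reducible conjugates*, arXiv:2409.13118, 2024.

[8] F. Facchinei, *Minimization of $SC^1$ functions and the Maratos effect*, Operations Research Letters, 17 (1995) 131–137.

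[9] F. Feng, C. Ding and X.D. Li, *A quadratically convergent semismooth Newton method for nonlinear semidefinite programming without generalized Jacobian regularity*, arXiv:2402.13814, 2024.

[10] N.J. Higham, *Computing the nearest correlation matrix – a problem from finance*, IMA Journal of Numerical Analysis, 22 (2002) 329–343.

[11] H. Im, W.L. Jung, D. Torregrosa-Belén and H. Wolkowicz, *Projection, degeneracy, and singularity degree for spectrahedra*, arXiv:2407.06408, 2024.

[12] J. Malick and H.S. Sendov, *Clarke generalized Jacobian of the projection onto the cone of positive semidefinite matrices*, Set-Valued Analysis, 14 (2006) 273–293.

[13] F.W. Meng, D.F. Sun and G.Y. Zhao, *Semismoothness of solutions to generalized equations and the Moreau-Yosida regularization*, Mathematical Programming, 104 (2005) 561–581.

[14] J.S. Pang, D.F. Sun and J. Sun, *Semismooth homeomorphisms and strong stability of semidefinite and Lorentz complementarity problems*, Mathematics of Operations Research, 28 (2003) 39–63.

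[15] H.D. Qi and D.F. Sun, *A quadratically convergent Newton method for computing the nearest correlation matrix*, SIAM Journal on Matrix Analysis and Applications, 28 (2006) 360–385.

[16] L.Q. Qi and J. Sun, *A nonsmooth version of Newton's method*, Mathematical Programming, 58 (1993) 353–367.

[17] D.F. Sun and J. Sun, *Semismooth matrix-valued functions*, Mathematics of Operations Research, 27 (2002) 150–169.

[18] X.Y. Zhao, D.F. Sun and K.C. Toh, *A Newton-CG augmented Lagrangian method for semidefinite programming*, SIAM Journal on Optimization, 20 (2010) 1737–1765.
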